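# AN ORDER-FREE PARAMETER COUNT FOR THE CANONICAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $R$ rank-one tensors of order $d$ with mode sizes at most $n$ depends on at most $R(1+(n-1)d)$ parameters. We show that inside any complex linear space of dimension $D$, the order $d$ in this count can be replaced by $\lceil\log_n D\rceil$, however large $d$ is. For $n=2$ the ceiling is not needed, so a generic element of every $D$-dimensional space of $2\times\cdots\times2$ tensors has canonical rank at least $D/(1+\log_2D)$. This bound, rounded up, is attained for $D=2^k$, $k\ge5$. For every fixed $n$, plain reshaping has asymptotically the smallest generic rank among all injective linear tensorizations. For $n=2$ we also determine exactly the largest dimension of the set of $R$-term decompositions of one tensor without vanishing subsums. The results concern exact decompositions: the order-free count fails for border rank and for tensor-train ranks.

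**Key words.** tensors, canonical rank, lower bounds, linear spaces of tensors, TT-format

**AMS subject classifications.** 15A69, 14N07, 65F99

## 1. Introduction.

Many tensors of high order come in linear families. A differential operator or a Hamiltonian is a combination

$$\mathbf A=\sigma_1\mathbf A_1+\cdots+\sigma_D\mathbf A_D \tag{1.1}$$

of fixed, linearly independent tensors of order $d$, and $D$ is typically a polynomial in $d$. If each $\mathbf A_\alpha$ has rank one, then (1.1) is already a *canonical decomposition*, that is, an expression

$$\mathbf A=\sum_{s=1}^R u_{s1}\otimes u_{s2}\otimes\cdots\otimes u_{sd}.$$

The least possible $R$ is the *canonical rank*, or simply the rank, of $\mathbf A$.

When Oseledets introduced the tensor-train (TT) format, he compared it with the canonical format on such sums [11, section 3.1]. His Laplace-like tensors have $d$ terms and TT-ranks 2. His Scholes-like tensors have $d(d-1)/2$ terms and TT-ranks at most $2+d/2$. In both cases the canonical format is charged for all the listed terms. One may ask how much of this cost could be removed by a better decomposition, or by a different arrangement of the data into a tensor. We answer this for all linear families at once.

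Let $L$ be a complex linear space of tensors of order $d$ with mode sizes at most $n$, and let $D=\dim L\ge1$. Denote by $L_R$ the set of its elements of rank at most $R$. The *generic rank* of $L$ is the least $R$ with $\dim L_R=D$. The classical parameter count [8] gives

$$\dim L_R\le R\,\bigl(1+(n-1)d\bigr). \tag{1.2}$$

This leaves room for a saving of a factor about $(n-1)d$ over (1.1), and it says nothing when $d\ge D$. Our main result (Corollary 3.4) is that

$$\dim L_R\le R\,\bigl(1+(n-1)\lceil\log_nD\rceil\bigr) \tag{1.3}$$

for all $L$, $R$, and $d$. The ceiling can be dropped if $n=2$ or $D\ge n^n$. Thus every space of dimension $n^k$ obeys the count of the full space of tensors of order $k$. For generic coefficients and fixed $n$, at most a factor $O(\log D)$ can be saved in (1.1). The full spaces show that this factor cannot be reduced.

Bounds that also hold for the border rank, such as (1.2) and the ranks of unfolding matrices, cannot give (1.3). The reason is that Laplace-like tensors form spaces of unbounded dimension, and all of them are limits of tensors of rank two [3].

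For matrices, Flanders [7] proved that a linear space of $n\times n$ matrices of rank at most $R$ has dimension at most $nR$. For tensors of unbounded order, the closest earlier result known to us is the splitting theorem of Lovitz and Petrov [10]. It improves bounds of Ballico [2], and a partially symmetric version of its consequence for minimal dependencies was recently given by Li and Liu [9]. That consequence says that $N$ minimally dependent rank-one tensors differ in at most $N-2$ modes. Together with the classical count, it bounds the number of parameters of such a dependency by $d+O(N^2)$ for $n=2$. We obtain $d+N\log_2N+O(N)$. Our proof borrows from [10] the idea of applying an ear decomposition [6] to rank-one tensors. We build a new one for every mode, inside the parts of the previous one, and count transcendence degrees. The latter is a classical tool of algebraic complexity [4].

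We address the following questions:

- How many parameters can $R$ rank-one terms have if their sum is confined to a space of dimension $D$ (section 3)?
- Which linear tensorization of $D$ numbers has the smallest generic rank (section 4.1)?
- How nonunique can a canonical decomposition be (section 4.2)?
- Does the same count hold for border rank or for the TT-format (section 4.3)?

## 2. Definitions and auxiliary facts.

Fix $n\ge2$. All tensors have size $n_1\times\cdots\times n_d$ with $n_j\le n$, and a tensor of order 0 is a scalar. Rank-one tensors are nonzero by definition. A list of tensors is called *reduced* if no nonempty sublist has sum zero. A linearly independent list is reduced, and so is a shortest canonical decomposition of a nonzero tensor.

For an integer $x\ge1$, define $k\ge0$ and $m\in\{1,\dots,n-1\}$ by $mn^k\le x<(m+1)n^k$, and put

$$\lambda(x)=(n-1)k+m,\qquad \Phi(R,D)=\sum_{i=0}^{R-1}\lambda(D+ni). \tag{2.1}$$

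In other words, $\lambda(x)$ counts the members of the sequence $1,2,\dots,n,2n,\dots,n^2,2n^2,\dots$ that do not exceed $x$. Hence $\lambda\ge1$, and both $\lambda$ and $\Phi$ are nondecreasing in their arguments. The formula $\lambda(mn^k)=(n-1)k+m$ also holds for $m=n$. For $n=2$ we have $\lambda(x)=1+\lfloor\log_2x\rfloor$.

LEMMA 2.1. *For integers $x\ge1$ and $1\le b\le n$,*

$$\lambda(bx)\ge\lambda(x)+b-1.$$

*Proof.* By monotonicity we may take $x=mn^k$ with $1\le m\le n-1$. If $m+b-1\le n$, then $bm\ge m+b-1$ gives

$$\lambda(bx)\ge\lambda\bigl((m+b-1)n^k\bigr)=\lambda(x)+b-1.$$

Otherwise $2\le m+b-n\le n-1$, and $bm-n(m+b-n)=(n-b)(n-m)\ge0$. Therefore

$$\lambda(bx)\ge\lambda\bigl((m+b-n)n^{k+1}\bigr)=\lambda(x)+b-1.\qquad∎$$

Parameters will be counted as transcendence degrees. Let $K\subseteq F$ be fields. A subspace of $F^N$ is *defined over $K$* if it is spanned by vectors with entries in $K$. By Gaussian elimination, this property is preserved by sums and intersections, and by images and preimages under matrices with entries in $K$.

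For a nonzero array $x$ over $F$, let $K\langle x\rangle$ be the field generated over $K$ by the ratios of its entries. Let $\tau_K(x)$ be the transcendence degree of this field over $K$. A list of tensors is treated as a single array.

LEMMA 2.2. *If $U$ is defined over $K$ and $0\ne x\in U$, then $\tau_K(x)\le\dim U-1$.*

*Proof.* Expand $x$ in a basis of $U$ with entries in $K$, and scale $x$ so that one coefficient equals 1. Then $K\langle x\rangle$ lies in the field generated over $K$ by the other $\dim U-1$ coefficients. ∎

Finally, we need a block version of the row echelon form. For a tensor $\mathbf X$ of order $d\ge1$, let $\mathbf X(:,a)$ be the slice with last index $a$. For a linear space $W$ of such tensors and $a=1,\dots,n_d$, define the space of *leading slices*

$$W^{[a]}=\{\mathbf X(:,a):\ \mathbf X\in W,\ \mathbf X(:,1)=\cdots=\mathbf X(:,a-1)=0\}.$$

If $W$ is defined over $K$, then so is $W^{[a]}$.

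LEMMA 2.3. $\sum_a\dim W^{[a]}=\dim W$.

*Proof.* Filter $W$ by the subspaces on which the first $0,1,\dots,n_d$ slices vanish. The successive quotients are isomorphic to $W^{[1]},\dots,W^{[n_d]}$. ∎

## 3. The parameter count.

The main estimate holds over arbitrary fields. The induction needs this generality, because the smaller field grows during the proof.

THEOREM 3.1. *Let $K\subseteq F$ be fields, and let $\mathbf Z_1,\dots,\mathbf Z_R$, $R\ge1$, be a reduced list of rank-one tensors over $F$, of any order $d$ and with mode sizes at most $n$. If their sum lies in a subspace $S$ that is defined over $K$ and has dimension at most $D$, then*

$$\tau_K(\mathbf Z_1,\dots,\mathbf Z_R)\le\Phi(R,D)-1. \tag{3.1}$$

The case $R=1$ shows the idea. If the last factor of a rank-one tensor has $b-1$ free parameters up to scale, then the other factors are confined to a space of dimension at most $D/b$. With $b\ge2$, this can happen only logarithmically often. For $R>1$ we split the terms into groups, and each group behaves like a single term once the earlier groups are fixed.

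Let $d\ge1$, and write $\mathbf Z_s=\mathbf H_s\otimes v_s$, where $\mathbf H_s$ is a rank-one tensor of order $d-1$ and $v_s\in F^{n_d}$. For a set $P$ of indices put $V(P)=\operatorname{span}\{\mathbf H_s:s\in P\}$. The groups are constructed by Algorithm 1.

---

**Algorithm 1.** Grouping of the terms.

**Require:** A list $\mathbf Z_s=\mathbf H_s\otimes v_s$ and a space $S$ as in Theorem 3.1.

**Ensure:** A partition $P_1,\dots,P_t$ of $\{1,\dots,R\}$, integers $1\le b_i\le n$, and spaces $S_i$ of tensors of order $d-1$.

Set $E_0=\emptyset$. For $i=1,2,\dots$, as long as $E_{i-1}\ne\{1,\dots,R\}$:

1. Put $W_i=S+V(E_{i-1})\otimes F^{n_d}$.
2. Choose a set $P_i$ disjoint from $E_{i-1}$ that is minimal under inclusion with the property that $V(P_i)\cap W_i^{[a]}\ne0$ for some $a$.
3. Let $b_i$ be the number of indices $a$ with $V(P_i)\cap W_i^{[a]}\ne0$. Among the corresponding spaces $W_i^{[a]}$, let $S_i$ be one of smallest dimension.
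4. Rescale the $\mathbf H_s$, $s\in P_i$, so that $\sum_{s\in P_i}\mathbf H_s\in S_i$ and one of them has an entry equal to 1. Rescale the $v_s$ inversely.
5. Put $E_i=E_{i-1}\cup P_i$.

---

LEMMA 3.2. *All steps of Algorithm 1 can be carried out, and the result has the following properties.*

(i) *For each $i$, the tensors $\mathbf H_s$, $s\in P_i$, are linearly independent.*

(ii) *For each $i$, we have $1\le b_i\dim S_i\le D+n|E_{i-1}|$.*

(iii) *The space*

$$U=\Bigl\{(u_1,\dots,u_R)\in(F^{n_d})^R:\ \sum_s\mathbf H_s\otimes u_s\in S\Bigr\}$$

*has dimension at most $b_1+\cdots+b_t$.*

*Proof.* The tensor $\sum_{s\notin E_{i-1}}\mathbf Z_s$ is nonzero, because the list is reduced. It lies in $W_i$, because the full sum lies in $S$. Its first nonzero slice therefore belongs to some $W_i^{[a]}$, and this slice is a combination of the $\mathbf H_s$ with $s\notin E_{i-1}$. Hence the set $P_i$ in step 2 exists. It is nonempty, so the algorithm terminates.

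If the $\mathbf H_s$, $s\in P_i$, were dependent, a proper subset of $P_i$ would have the same span, against minimality. This proves (i).

Minimality also shows that, for every $a$, a nonzero element $\sum_{s\in P_i}\mu_s\mathbf H_s$ of $W_i^{[a]}$ has all $\mu_s\ne0$. Two independent elements of this kind would have a nonzero combination with a vanishing coefficient. Thus

$$\dim\bigl(V(P_i)\cap W_i^{[a]}\bigr)\le1\quad\text{for all }a. \tag{3.2}$$

To carry out step 4, take such an element in $S_i$ and replace each $\mathbf H_s$ by $\gamma\mu_s\mathbf H_s$, where the common factor $\gamma\neq0$ makes one entry equal to 1. This changes none of the spaces $V(P)$.

The space $S_i$ is nonzero. By its choice and Lemma 2.3,

$$b_i\dim S_i\le\sum_a\dim W_i^{[a]}=\dim W_i\le D+n|E_{i-1}|,$$

which is (ii).

For (iii), let $U_i$ consist of the elements of $U$ with $u_s=0$ for all $s\notin E_i$. Then $U_0=0$ and $U_t=U$. The map

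$$(u_s)\mapsto\sum_{s\in P_i}\mathbf H_s\otimes u_s$$

sends $U_i$ into $Y_i=W_i\cap\bigl(V(P_i)\otimes F^{n_d}\bigr)$. By (i), its kernel on $U_i$ is $U_{i-1}$. Since $Y_i^{[a]}\subseteq V(P_i)\cap W_i^{[a]}$, Lemma 2.3 and (3.2) give $\dim Y_i\le b_i$. Hence $\dim U_i-\dim U_{i-1}\le b_i$, and summation over $i$ proves (iii). ∎

*Proof of Theorem 3.1.* We use induction on $d$, simultaneously for all $K$, $R$, and $D$. The sum of the list is nonzero, so $D\ge1$. For $d=0$ the list consists of $R$ scalars, and the left side of (3.1) is at most $R-1\le\Phi(R,D)-1$.

Let $d\ge1$ and apply Algorithm 1. Put $p_i=|P_i|$, $e_i=|E_{i-1}|$, and $D_i=\dim S_i$. Define a tower of fields by

$$K_0=K,\qquad K_i=K_{i-1}\bigl\langle(\mathbf H_s)_{s\in P_i}\bigr\rangle.$$

By the normalization in step 4, $K_i$ contains all entries of the $\mathbf H_s$ with $s\in E_i$. Consequently $W_i$ and $S_i$ are defined over $K_{i-1}$.

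The list $(\mathbf H_s)_{s\in P_i}$ is reduced by Lemma 3.2(i), and its sum lies in $S_i$. The induction hypothesis, applied over $K_{i-1}$, gives

$$\operatorname{trdeg}(K_i/K_{i-1})\le\Phi(p_i,D_i)-1. \tag{3.3}$$

The space $U$ of Lemma 3.2(iii) is defined over $K_t$ and contains the nonzero vector $v=(v_1,\dots,v_R)$. By Lemma 2.2,

$$\tau_{K_t}(v)\le b_1+\cdots+b_t-1. \tag{3.4}$$

All ratios of entries of $\mathbf Z_1,\dots,\mathbf Z_R$ lie in $K_t\langle v\rangle$. Adding (3.3) and (3.4) along the tower, we obtain

$$\tau_K(\mathbf Z_1,\dots,\mathbf Z_R)+1\le\sum_{i=1}^t\bigl(\Phi(p_i,D_i)+b_i-1\bigr). \tag{3.5}$$

Lemma 2.1 absorbs $b_i-1$ into the first summand of $\Phi(p_i,D_i)$. By Lemma 3.2(ii), $D_i\le b_iD_i\le D+ne_i$. Therefore

$$\Phi(p_i,D_i)+b_i-1\le\lambda(b_iD_i)+\sum_{j=1}^{p_i-1}\lambda(D_i+nj)\le\sum_{j=0}^{p_i-1}\lambda\bigl(D+n(e_i+j)\bigr).$$

As $i$ and $j$ vary, $e_i+j$ takes each of the values $0,\dots,R-1$ once. So the right side of (3.5) is at most $\Phi(R,D)$. ∎

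### 3.1. From fields to dimensions.

From now on $F=\mathbb C$. The set $L_R$ is constructible, being the intersection of $L$ with the image of a polynomial map. Its dimension is that of its Zariski closure.

We use the following standard fact. If $K\subset\mathbb C$ is a countable field, then a constructible set of dimension $q$ contains a point with $q$ coordinates that are algebraically independent over $K$. Indeed, its projection onto suitable $q$ coordinates contains a nonempty Zariski open subset of $\mathbb C^q$. The countably many hypersurfaces defined over $K$ do not cover this subset.

THEOREM 3.3. *Let $L$ be a complex linear space of tensors of any order with mode sizes at most $n$, and let $1\le\dim L\le D$. Then $\dim L_R\le\Phi(R,D)$ for all $R\ge1$.*

*Proof.* Let $K$ be the field generated by the entries of a basis of $L$. We may assume that $q=\dim L_R\ge1$. Choose $\mathbf A\in L_R$ with $q$ entries algebraically independent over $K$. Then $\mathbf A\ne0$. Take a shortest decomposition $\mathbf A=\mathbf Z_1+\cdots+\mathbf Z_{R'}$, so that $R'\le R$.

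The entries of $\mathbf A$ lie in the field obtained from $K\langle\mathbf Z_1,\dots,\mathbf Z_{R'}\rangle$ by adjoining one nonzero entry of $\mathbf Z_1$. Theorem 3.1 gives $q\le\Phi(R',D)\le\Phi(R,D)$. ∎

COROLLARY 3.4. *Let $L$ be a complex linear space of dimension $D\ge1$ of tensors of any order with mode sizes at most $n$. Then, for all $R\ge1$,*

$$\dim L_R\le R\,\bigl(1+(n-1)\lceil\log_nD\rceil\bigr),$$

*and the generic rank of $L$ is at least*

$$\frac{D}{1+(n-1)\lceil\log_nD\rceil}. \tag{3.6}$$

*If $n=2$ or $D\ge n^n$, both statements hold without the ceiling.*

*Proof.* Put $\ell(x)=1+(n-1)\log_nx$ and $M=n^{\lceil\log_nD\rceil}$. The first claim is $\dim L_R\le R\ell(M)$, which is trivial if $R\ell(M)\ge M$. Otherwise $M\ge n$, so $\ell(M)\ge n$ and $nR<M$. Then $M+ni<2M$ for all $i<R$, and hence $\lambda(M+ni)=\ell(M)$. Theorem 3.3, with $M$ in place of $D$, gives the claim.

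Now let $D\ge n^n$. We show that $\dim L_R\le R\ell(D)$, and we may assume that $R\ell(D)<D$. Write

$$D=yn^k,\qquad y=m+\theta,$$

with integers $k\ge n$ and $1\le m\le n-1$, and with $0\le\theta<1$. The function $\ell$ is concave, $\ell(1)=1$, and $\ell(n)=n$, so $\ell(y)\ge y$. Thus

$$\ell(D)\ge(n-1)k+y=\lambda(D)+\theta.$$

Since $k\ge n>y$, this also gives $\ell(D)\ge ny$, and therefore $nR\le n^k$.

For $i<R$ we now have $D+ni<(m+2)n^k$, so $\lambda(D+ni)\le\lambda(D)+1$. Equality requires $ni\ge(1-\theta)n^k$, and hence $i\ge(1-\theta)R$. At most $\theta R$ integers $i<R$ satisfy this. Consequently

$$\Phi(R,D)\le R(\lambda(D)+\theta)\le R\ell(D).$$

For $n=2$ the only value not yet covered is $D=3$. There $R\ell(3)<3$ forces $R=1$, and $\Phi(1,3)=2\le\ell(3)$.

The bounds on the generic rank follow by setting $\dim L_R=D$. ∎

*Remark.* The coefficient vectors for which (1.1) has rank below (3.6) lie in a proper algebraic subset of $\mathbb C^D$. This subset meets $\mathbb R^D$ in a set of measure zero. So (3.6) holds for almost all real coefficients. For real tensors it also bounds the real rank, which is at least the complex rank.

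## 4. Sharpness of the count.

### 4.1. Reshaping is asymptotically optimal.

A *linear tensorization* of $D$ numbers is an injective linear map from $\mathbb C^D$ to the tensors of some order with mode sizes at most $n$. The simplest one pads the vector with zeros and reshapes it. Let $g_n(D)$ be the smallest generic rank of the image of a linear tensorization, that is, of any space of dimension $D$.

We need two known results on the full space $T=(\mathbb C^n)^{\otimes k}$. Put $\ell_k=1+(n-1)k$.

- For $n=2$ and $k\ge5$, Catalisano, Geramita, and Gimigliano [5] proved that $\dim T_R=\min\{2^k,R(k+1)\}$ for all $R$.
- For $k\ge3$, let $R_0$ be the largest multiple of $n$ not exceeding $n^k/\ell_k$. Abo, Ottaviani, and Peterson [1, Theorem 5.2] proved that $\dim T_R=R\ell_k$ for $R\le R_0$, and that $\dim T_R=n^k$ for $R\ge R_0+n$.

THEOREM 4.1. *In (a) and (b), the maximum is taken over all spaces $L$ of dimension $n^k$, of all orders, with mode sizes at most $n$.*

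(a) *If $n=2$ and $k\ge5$, then $\max_L\dim L_R=\min\{2^k,R(k+1)\}$ for all $R\ge1$, and*

$$g_2(2^k)=\Bigl\lceil\frac{2^k}{k+1}\Bigr\rceil.$$

(b) *If $k\ge3$, then $\max_L\dim L_R=R\ell_k$ for $1\le R\le n^k/\ell_k-n$, and*

$$n^k/\ell_k\le g_n(n^k)\le n^k/\ell_k+n.$$

(c) *For fixed $n$ and $D\to\infty$,*

$$g_n(D)=\frac{D}{(n-1)\log_nD}\Bigl(1+O\Bigl(\frac1{\log D}\Bigr)\Bigr),$$

*and reshaping with zero padding attains this estimate.*

*Proof.* Parts (a) and (b) follow by comparing Corollary 3.4 with the two quoted results. The lower bound in (c) is (3.6).

For the upper bound, write $D=\sum_{j=0}^kc_jn^j$ in base $n$, with $c_k\ge1$ and $k\ge6$. The first $D$ positions of an array of order $k+1$, in lexicographic order, split into $c_j$ full subarrays of order $j$ for $j=0,\dots,k$. We decompose each subarray separately.

The subarrays with $j<k/2$ have at most $\sqrt{nD}$ entries in total, and we use one term for each entry. For $j\ge k/2$, a generic subarray has rank at most $n^j/\ell_j+n$, and

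$$\frac1{\ell_j}\le\frac1{\ell_k}\Bigl(1+\frac{2(k-j)}k\Bigr).$$

Moreover, $\sum_jc_jn^j(k-j)\le(n-1)n^k\sum_{i\ge1}in^{-i}\le2D$. The total number of terms is therefore at most

$$\frac D{\ell_k}\Bigl(1+\frac4k\Bigr)+n^2(k+1)+\sqrt{nD}.$$

Since $k=\lfloor\log_nD\rfloor$, this proves (c). ∎

*Remark.* Inverting (c) gives an analogue of Flanders' theorem for unbounded order. For fixed $n$ and $R\to\infty$, the largest dimension of a linear space of generic rank at most $R$ is

$$(n-1+o(1))\,R\log_nR.$$

If all elements are required to have rank at most $R$, the answer drops by at most a factor $2+o(1)$, since every element of a linear space is a sum of two generic ones.

### 4.2. Decompositions of a single tensor.

The case $D=1$ of Theorem 3.1 measures nonuniqueness. For $\mathbf A\ne0$, consider the set of reduced lists of $R$ rank-one tensors with sum $\mathbf A$. Here $R$ may exceed the rank of $\mathbf A$. Let $f_n(R)$ be the largest dimension of this set over all $\mathbf A$ of all orders with mode sizes at most $n$. Vanishing subsums have to be excluded, because a pair $\mathbf Z,-\mathbf Z$ alone can have $1+(n-1)d$ parameters.

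THEOREM 4.2. *Let $R\ge1$ and $k=\lceil\log_nR\rceil$. Then*

$$(n-1)(k-1)R\le f_n(R)\le\bigl(1+(n-1)(k+1)\bigr)R.$$

*For $n=2$,*

$$f_2(R)=(k+1)R-2^k, \tag{4.1}$$

*and this value is attained by every rank-one $2\times\cdots\times2$ tensor of order at least $k$.*

*Proof.* Let $K$ be the field generated by the entries of $\mathbf A$, and let $S=\mathbb C\mathbf A$. Consider a reduced list with sum $\mathbf A$, and let $z$ be a nonzero entry of one of its terms. The entries of $\mathbf A/z$ lie in $K\langle\mathbf Z_1,\dots,\mathbf Z_R\rangle$. Since $\mathbf A$ has a nonzero entry in $K$, this field contains $z$, and so it contains all entries of the list. Theorem 3.1 and the fact stated in section 3.1 give

$$f_n(R)\le\Phi(R,1)-1.$$

As $1+ni\le n^{k+1}$ for $i<R$, the general upper bound follows. For $n=2$,

$$\Phi(R,1)=\sum_{j\ge0}\#\{0\le i<R:\ 1+2i\ge2^j\}=R+\sum_{j=1}^k(R-2^{j-1})=(k+1)R-2^k+1.$$

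For the lower bounds, consider $n\times\cdots\times n$ tensors of order $k$. The reduced lists of length $R$ form a nonempty open subset of an irreducible variety of dimension $R\ell_k$. Summation maps this subset to a space of dimension $n^k$, so every nonempty fiber has dimension at least $R\ell_k-n^k$. The fiber over a rank-one tensor $\mathbf A$ is nonempty, since it contains the list of $R$ copies of $\mathbf A/R$. Appending fixed factors extends the bound to rank-one tensors of any larger order.

For $n=2$ this proves (4.1). In general $n^k\le nR$, and so $R\ell_k-n^k\ge(n-1)(k-1)R$. ∎

Now let $n=2$ and $d\ge k$. Consider the lists of $R+1$ rank-one $2\times\cdots\times2$ tensors of order $d$ whose sum vanishes while no proper nonempty subsum does. The last term has $d+1$ parameters, and the other terms form a reduced decomposition of its negative. Hence these lists form a set of dimension exactly

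$$d+1+(k+1)R-2^k.$$

Every minimal linear dependency gives such a list once its coefficients are absorbed into the terms. This proves the estimate for dependencies announced in the introduction.

### 4.3. Border rank and the TT-format.

The *border rank* of a tensor is the least $R$ for which it is a limit of tensors of rank at most $R$. The following example is built from the rank-two approximation of Beylkin and Mohlenkamp [3]. It shows that for border rank the classical count (1.2) is correct within a factor 2 even on linear spaces.

PROPOSITION 4.3. *Let $p$ be an integer with $1\le p\le n^d/(nd)^2$. There is a linear space of $n\times\cdots\times n$ tensors of order $d$, of dimension $p(1+(n-1)d)$, in which every tensor has border rank at most $2p$ and TT-ranks at most $2p$.*

*Proof.* At most $(nd)^2$ multi-indices lie within Hamming distance 2 of a given one. A greedy choice therefore gives $p$ multi-indices at pairwise distance at least 3. The balls of radius 1 around them are disjoint and have $1+(n-1)d$ elements each. Take all tensors supported on their union.

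Let $\delta_1,\dots,\delta_n$ be the unit vectors. A tensor supported on the ball around $(c_1,\dots,c_d)$ is the derivative at $\varepsilon=0$ of $\bigotimes_j(\delta_{c_j}+\varepsilon a_j)$ for suitable vectors $a_j$. It is thus a limit of difference quotients of rank at most 2. So every tensor in our space has border rank at most $2p$, and all its unfolding matrices have rank at most $2p$. By [11, Theorem 2.1], there is a TT-decomposition whose ranks do not exceed those of the unfoldings. ∎

For fixed $n$ and $p$, the generic canonical rank of this space is $\Omega(d/\log d)$ by (3.6), while the border rank and the TT-ranks stay bounded.

## 5. Examples.

The bound (3.6) depends only on $D$ and $n$. It therefore survives every injective linear transformation that is independent of the coefficients and keeps the mode sizes at most $n$. Such a transformation may mix the modes or add new ones.

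*Sparse tensors.* Fix any $D$ positions in a $2\times\cdots\times2$ array, fill them with generic values, and put zeros elsewhere. The rank lies between $D/(1+\log_2D)$ and $D$, whatever the pattern and the order.

*Scholes-like tensors.* The family in [11, formula (3.11)] has one term for each pair $i<j$. This term has a vector $a$ in mode $i$, a vector $b$ in mode $j$, and a vector $c\ne0$ in the other modes. If neither $a$ nor $b$ is a multiple of $c$, the $D=d(d-1)/2$ terms are linearly independent. Projecting every mode onto $\operatorname{span}\{a,b,c\}$ does not increase the rank, so (3.6) applies with $n=3$.

For generic coefficients, the number of terms in [11] can thus be lowered by at most a factor $O(\log d)$. The same holds after any linear re-encoding with bounded mode sizes. By Theorem 4.1(c), a re-encoding with a logarithmic saving exists. We do not claim such a saving for the original encoding.

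*Fermionic Hamiltonians.* On $m$ orbitals, consider the two-body operators $a_p^*a_q^*a_ra_s$ with $p<q$ and $r<s$. On two-particle states they act as distinct matrix units up to sign, so they span a space of dimension $D=\binom m2^2$. An operator on $d$ qubits is a tensor of order $d$ with $n=4$, and its rank is the least number of Kronecker products that sum to it.

In every injective linear encoding by qubit operators, a generic two-body operator therefore needs $\Omega(m^4/\log m)$ Kronecker products. In the Jordan–Wigner encoding $D=O(m^4)$ products suffice, and (1.2) gives only the lower bound $\Omega(m^3)$. The statement does not cover special coefficients, such as the integrals of a particular molecule.

## 6. Conclusion and future work.

For exact canonical decompositions, a linear space of dimension $D$ obeys the parameter count of tensors of order $\lceil\log_nD\rceil$. For fixed mode sizes and generic coefficients, the term-by-term representations with which the TT-format was compared in [11] are therefore optimal up to a logarithmic factor, and so is every other representation (1.1) by independent rank-one tensors. The full tensor spaces attain this factor, including its leading constant.

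We do not know whether the ceiling in Corollary 3.4 can be dropped when $n\ge3$ and $D<n^n$, or which spaces besides the full ones are extremal. We also have no quantitative version for approximation. By Proposition 4.3, such a version would have to restrict the size of the rank-one terms, and it would show how much cancellation a short approximate decomposition requires.
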